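# A square-root bound for local orthogonality and error estimation in preconditioned conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual estimate of the $A$-norm of the error in the conjugate gradient method with preconditioner $M$ rests on an identity of Hestenes and Stiefel. Strakoš and Tichý showed that, with machine precision $\varepsilon$, this identity holds up to an absolute term and a relative term. Their bound for the relative term is proportional to $\varepsilon\max(\kappa(A),\kappa(M)\kappa(A)^{1/2})$ and grows quadratically with the number of steps.

For the standard implementation we replace this factor by $\varepsilon(\kappa(A)^{1/2}+\kappa(M)^{1/2})$, and the growth becomes linear to first order in the local errors. The order of the absolute term does not increase, although that term can still reach $\varepsilon\kappa(A)\|x\|_A$. The result has explicit constants and no neglected terms. It requires that products with $A$ and solves with $M$ have relative errors at most $1/4$ in the energy norms, and that the bound for the relative term be at most $1/5$. In the standard rounding model, with recursive summation and fewer steps than unknowns, the first-order relative bound is attained up to an absolute constant.

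*Key words:* preconditioned conjugate gradient method, error estimates, local orthogonality, finite precision arithmetic.

*AMS subject classification:* 65F10, 65F08, 65G50.

## 1 Introduction

An iterative solver can be stopped at the right moment only if its error can be estimated from computed quantities. For methods with short recurrences, these quantities soon differ greatly from their exact counterparts. An estimate derived in exact arithmetic therefore needs a separate justification. That justification should cover ill-conditioned problems, where preconditioners are most needed.

We consider a system
$$Ax=b \tag{1.1}$$
with a real symmetric positive definite matrix $A$ of order $n$. It is solved by the preconditioned conjugate gradient method (PCG) with a symmetric positive definite preconditioner $M$. Hestenes and Stiefel [5] expressed the decrease of $\|x-x_j\|_A^2$ through the coefficients of the method. Strakoš and Tichý justified the resulting estimate in finite precision arithmetic, first without preconditioning [12] and then for PCG [13, Theorem 4.4]. They reduced the question to the local orthogonality between a residual and the preceding direction vector, and we follow this reduction. Their analysis supports the adaptive estimates in [7, 11]; see also the monograph [8].

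The relative perturbation in [13] is bounded through
$$\kappa(A,M)=\max\bigl(\kappa(A),\,\kappa(M)\kappa(A)^{1/2}\bigr).$$
If $M$ approximates $A$ well, this is about $\kappa(A)^{3/2}$. Bake, Carson and Ma [1] returned to local orthogonality in their study of the accuracy of mixed precision PCG. The factor $\kappa(M)^{1/2}$ occurs there, but their bound for the error in the step length [1, Lemma 1] still contains $\varepsilon\kappa(A)$. We know of no published bound for the relative perturbation in which $\kappa(A)$ has an exponent smaller than one.

We show that $\kappa(A,M)$ can be replaced by
$$K\equiv\kappa(A)^{1/2}+\kappa(M)^{1/2}. \tag{1.2}$$
This holds for the standard implementation, provided $A$ and $M^{-1}$ are applied with moderate relative accuracy and the resulting bound is small; see (4.6). For $\kappa(A)=\kappa(M)=10^{11}$ in double precision, $\varepsilon\kappa(A,M)$ is about $3.5$, while $\varepsilon K$ is about $7\cdot10^{-11}$.

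The proof uses two facts. First, errors in applying $A$ and $M^{-1}$ do not disturb local orthogonality directly. This is familiar from Paige's analysis of the Lanczos process [10] and from the work of Golub and Ye on inexact preconditioning [2]. The errors that do disturb it are governed by the angle between the residual and the direction vector. Second, this angle is controlled by a conserved quantity of the recurrences, which needs no orthogonality and is insensitive to perturbations. The algebraic form of this quantity is known from Green function identities for Jacobi matrices [14] and from integrable maps of Neumann type [9]. Its use in the rounding error analysis is the main new step.

Section 2 recalls the estimate and the earlier theorem. Section 3 studies the conserved quantity. Section 4 contains the rounding error analysis and the main result, Theorem 4.5. Section 5 gives examples that attain the bounds, and Section 6 concludes.

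## 2 Fundamentals of the error estimate

We write $(v,w)=v^Tw$ and $\|v\|_W=(v,Wv)^{1/2}$. Norms without a subscript are Euclidean or spectral, and $|v|$ is taken entrywise. Each quantity in the following algorithm is computed once and then reused.

ALGORITHM 1. *PCG for $Ax=b$*

**given** $x_0$, $\;r_0=b-Ax_0$, $\;p_0=s_0=M^{-1}r_0$, $\;\rho_0=(r_0,s_0)$

**for** $i=0,1,\dots$
$$\begin{aligned}
&q_i=Ap_i,\qquad \pi_i=(p_i,q_i),\qquad \gamma_i=\rho_i/\pi_i,\\
&x_{i+1}=x_i+\gamma_ip_i,\qquad r_{i+1}=r_i-\gamma_iq_i,\\
&s_{i+1}=M^{-1}r_{i+1},\qquad \rho_{i+1}=(r_{i+1},s_{i+1}),\qquad \delta_{i+1}=\rho_{i+1}/\rho_i,\\
&p_{i+1}=s_{i+1}+\delta_{i+1}p_i
\end{aligned}$$
**end for.**

In exact arithmetic, for a delay $d\ge1$,
$$\|x-x_j\|_A^2=\nu_{j,d}+\|x-x_{j+d}\|_A^2,\qquad \nu_{j,d}\equiv\sum_{i=j}^{j+d-1}\gamma_i\rho_i. \tag{2.1}$$
Hence $\nu_{j,d}^{1/2}$ is a lower bound for $\|x-x_j\|_A$.

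Theorem 4.4 of [13] assumes $\varepsilon(n+c)\kappa(A)\ll1$ and $\varepsilon n^2\kappa(M)\ll1$, where $c$ is the constant in (4.3) below. It states that the computed quantities satisfy
$$\|x-x_j\|_A^2-\|x-x_{j+d}\|_A^2=\nu_{j,d}\,(1+E^{(1)})+\|x-x_j\|_A\,E^{(2)}+O(\varepsilon^2). \tag{2.2}$$
With $k=j+d$, the underlying bounds [13, (4.55), (4.58)] have the orders
$$E^{(1)}:\ \ \varepsilon\,k(n+c+k)\,\kappa(A,M),\qquad E^{(2)}:\ \ \varepsilon\,kc\,\|A\|^{1/2}\kappa(A)^{1/2}\bigl(\|x\|+\max_i\|x_i\|\bigr), \tag{2.3}$$
up to polynomial factors in $d$.

We work with the scaled directions $y_i\equiv p_i/\rho_i$ and put $y_{-1}\equiv0$. In exact arithmetic the recurrences become
$$y_i=y_{i-1}+\frac{M^{-1}r_i}{\|r_i\|_{M^{-1}}^2},\qquad r_{i+1}=r_i-\frac{Ay_i}{\|y_i\|_A^2}. \tag{2.4}$$
The first half-step raises the inner product $(r,y)$ by one, and the second lowers it by one. This gives the local relations $(r_i,y_i)=1$ and $(r_{i+1},y_i)=0$. Rounding the entries of $r$ or $y$ changes $(r,y)$ by up to $\varepsilon\|r\|\|y\|$, so we need a bound for $\|r\|\|y\|$.

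## 3 An invariant of the PCG recurrences

The recurrences (2.4) are unchanged when $M$ is multiplied by a positive number. Put
$$B\equiv tM,\qquad t\equiv\left(\frac{\|A\|\,\|M^{-1}\|}{\|M\|\,\|A^{-1}\|}\right)^{1/2},$$
and let $\alpha\equiv\|A\|+\|B\|$ and $\beta\equiv\|A^{-1}\|+\|B^{-1}\|$. This choice of $t$ gives
$$\alpha\beta=\kappa(A)+\kappa(M)+2\,\kappa(A)^{1/2}\kappa(M)^{1/2}=K^2. \tag{3.1}$$
Define the positive definite matrices
$$N\equiv(A+B)^{-1},\qquad S\equiv(A^{-1}+B^{-1})^{-1}=ANB=BNA.$$
They satisfy
$$ANA=A-S,\qquad B^{-1}S=NA,\qquad B^{-1}SB^{-1}=NAB^{-1}=B^{-1}-N. \tag{3.2}$$
For arbitrary vectors $r$ and $y$, write $R=\|r\|_N^2$, $P=\|y\|_S^2$ and $C=(r,NAy)$. We set
$$\Phi_\pm(r,y)\equiv\bigl(4RP+(2C\pm1)^2\bigr)^{1/2}.$$

### 3.1 Conservation

**Lemma 3.1.** *For all vectors $r,y$ for which the respective denominator is nonzero,*
$$\Phi_-\Bigl(r,\;y+\frac{M^{-1}r}{\|r\|_{M^{-1}}^2}\Bigr)=\Phi_+(r,y),\qquad 
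\Phi_+\Bigl(r-\frac{Ay}{\|y\|_A^2},\;y\Bigr)=\Phi_-(r,y).$$

*Proof.* Primes denote values after the update. In the first identity $y'=y+aB^{-1}r$ with $a=1/(r,B^{-1}r)$. By (3.2),
$$P'=P+2aC+a^2(a^{-1}-R)=P+a(2C+1)-a^2R,\qquad C'=C+1-aR.$$
Thus $2C'-1=(2C+1)-2aR$. Expanding the square gives $4RP'+(2C'-1)^2=4RP+(2C+1)^2$.

In the second identity $r'=r-aAy$ with $a=1/(y,Ay)$. Now
$$R'=R-2aC+a^2(a^{-1}-P)=R-a(2C-1)-a^2P,\qquad C'=C-1+aP.$$
Thus $2C'+1=(2C-1)+2aP$, and $4R'P+(2C'+1)^2=4RP+(2C-1)^2$. □

### 3.2 Sensitivity to perturbations

**Lemma 3.2.** *Let $\Phi$ be $\Phi_+$ or $\Phi_-$. For all vectors $r,y,g$ and every matrix $\Xi$,*
$$\|r\|\,\|y\|\le\tfrac12K\,\Phi(r,y), \tag{3.3}$$
$$\Phi(r+g,y)\le\Phi(r,y)+2\|g\|_{A^{-1}}\|y\|_A,\qquad \Phi(r,y+g)\le\Phi(r,y)+2\|r\|_{M^{-1}}\|g\|_M, \tag{3.4}$$
$$\max\{\Phi(r+\Xi r,y),\ \Phi(r,y+\Xi y)\}\le(1+K\|\Xi\|)\,\Phi(r,y). \tag{3.5}$$

*Proof.* We have
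$$\|r\|\le\alpha^{1/2}\|r\|_N,\qquad \|y\|\le\beta^{1/2}\|y\|_S,\qquad 2\|r\|_N\|y\|_S\le\Phi(r,y). \tag{3.6}$$
With (3.1), these inequalities give (3.3).

Put $\Psi(r,y)\equiv(RP+C^2)^{1/2}$. The number $\Phi_\pm(r,y)$ is the length of the plane vector with coordinates $2\|r\|_N\|y\|_S$ and $2C\pm1$. By the triangle inequality,
$$\Phi(r+g,y)\le\Phi(r,y)+2\Psi(g,y),\qquad \Phi(r,y+g)\le\Phi(r,y)+2\Psi(r,g). \tag{3.7}$$
Apply the Cauchy–Schwarz inequality to the two expressions $C=(r,NAy)=(B^{-1}r,Sy)$ and use (3.2). This gives
$$C^2\le R\,(\|y\|_A^2-P),\qquad C^2\le(\|r\|_{B^{-1}}^2-R)\,P.$$
Therefore
$$\Psi(r,y)\le\min\{\|r\|_N\|y\|_A,\ \|r\|_{B^{-1}}\|y\|_S\}. \tag{3.8}$$
Since $N\preceq A^{-1}$ and $S\preceq B=tM$, inequalities (3.7) and (3.8) imply (3.4).

Finally, by (3.8),
$$\Psi(\Xi r,y)\le\beta^{1/2}\|\Xi\|\,\|r\|\,\|y\|_S,\qquad \Psi(r,\Xi y)\le\alpha^{1/2}\|\Xi\|\,\|r\|_N\,\|y\|.$$
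By (3.6) and (3.1), both right-hand sides are at most $\frac12K\|\Xi\|\Phi(r,y)$. Now (3.7) gives (3.5). □

In exact arithmetic the invariant keeps its initial value $\Phi_+(r_0,0)=1$. Hence $\|r_i\|\|p_i\|\le\frac12K\rho_i$ at every step.

## 4 Rounding error analysis

In this section the symbols of Algorithm 1 denote computed quantities. The values $y_i=p_i/\rho_i$ and $\nu_{j,d}$ are formed exactly from them. Subsection 4.1 describes the local errors. Subsection 4.2 derives a perturbed form of (2.1) from the local relations, and Subsection 4.3 bounds the defects in those relations. Subsection 4.4 states the main result, and Subsection 4.5 gives a computable variant.

### 4.1 The computed quantities

We use the standard model, without underflow or overflow:
$$\mathrm{fl}[a\circ b]=(a\circ b)(1+\delta),\qquad|\delta|\le\varepsilon. \tag{4.1}$$
Inner products, products with $A$ and solves with $M$ are assumed to satisfy
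$$|\mathrm{fl}[(v,w)]-(v,w)|\le m\varepsilon\,|v|^T|w|,\qquad m\ge1, \tag{4.2}$$
$$\|\mathrm{fl}[Av]-Av\|\le c\varepsilon\|A\|\|v\|, \tag{4.3}$$
$$\|s_i-M^{-1}r_i\|_M\le\eta_M\|r_i\|_{M^{-1}}. \tag{4.4}$$
Recursive summation gives $m=n/(1-n\varepsilon)$, and pairwise summation gives $m$ of order $\log n$ [6]. From (4.3),
$$\|q_i-Ap_i\|_{A^{-1}}\le c\varepsilon\kappa(A)\|p_i\|_A.$$
For the factored preconditioners considered in [13], the constant $\eta_M$ is as follows.

**Lemma 4.1.** *Let $M=LL^T$ with $L$ lower triangular, and let $s_i$ be computed by two substitutions. If $n\varepsilon<1$ and $\sigma\equiv n^{3/2}\varepsilon\kappa(M)^{1/2}/(1-n\varepsilon)\le1/12$, then (4.4) holds with $\eta_M=3\sigma$.*

*Proof.* By [6, Theorem 8.5], $(L+\Delta_1)(L+\Delta_2)^Ts_i=r_i$ with $|\Delta_l|\le\frac{n\varepsilon}{1-n\varepsilon}|L|$ for $l=1,2$. Hence $\|L^{-1}\Delta_l\|\le\sigma$ and
$$L^Ts_i=(I+\Delta_2^TL^{-T})^{-1}(I+L^{-1}\Delta_1)^{-1}L^{-1}r_i.$$
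It follows that $\|L^Ts_i-L^{-1}r_i\|\le((1-\sigma)^{-2}-1)\|L^{-1}r_i\|\le3\sigma\|L^{-1}r_i\|$. □

For a number of steps $k\ge1$, define
$$\eta\equiv\max(c\varepsilon\kappa(A),\,\eta_M),\qquad \theta_k\equiv\varepsilon K\,k\,(2m+7+13k\eta). \tag{4.5}$$
Our hypotheses are
$$\eta\le\tfrac14,\qquad \theta_k\le\tfrac1{10},\qquad r_i\neq0\ \text{ for } i<k. \tag{4.6}$$
Since $K\ge2$ and $m\ge1$, they imply
$$k(m+2)\varepsilon K\le\tfrac1{20},\qquad k\varepsilon K\le\tfrac1{90},\qquad k\varepsilon\le\tfrac1{180},\qquad \tau\equiv2\varepsilon+\varepsilon^2\le2.01\,\varepsilon. \tag{4.7}$$

The next lemma will be applied with $(W,v,w)=(M^{-1},r_i,s_i)$ and with $(W,v,w)=(A,p_i,q_i)$.

**Lemma 4.2.** *Let $W$ be symmetric positive definite, let $v\ne0$, and let $\|w-Wv\|_{W^{-1}}\le\eta\|v\|_W$ with $\eta\le1/4$. Suppose that $\mu\equiv m\varepsilon\kappa(W)^{1/2}\le1/20$ and $|\sigma-(v,w)|\le m\varepsilon\|v\|\|w\|$. Then*
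$$\sigma\ge\tfrac{11}{16}\|v\|_W^2,\qquad \|v\|_W\|w\|_{W^{-1}}\le\tfrac{20}{11}\sigma,\qquad \Bigl|\frac{(v,w)}{\sigma}-1\Bigr|\le2\mu,$$
$$\|v\|_W\,\Bigl\|\frac w\sigma-\frac{Wv}{\|v\|_W^2}\Bigr\|_{W^{-1}}\le\tfrac32\eta+2\mu.$$

*Proof.* By homogeneity we may take $\|v\|_W=1$. Then $\|w\|_{W^{-1}}\le5/4$ and $(v,w)\ge3/4$. Since $\|v\|\|w\|\le\kappa(W)^{1/2}\|v\|_W\|w\|_{W^{-1}}$, we have
$$|\sigma-(v,w)|\le\tfrac54\mu\le\tfrac1{16}.$$
The first three assertions follow.

In the $W^{-1}$-inner product, $(v,w)Wv$ is the orthogonal projection of $w$ onto the line spanned by $Wv$. Thus $\|w-(v,w)Wv\|_{W^{-1}}\le\eta$, and $\|w-\sigma Wv\|_{W^{-1}}\le\eta+\frac54\mu$. Division by $\sigma\ge11/16$ gives the last assertion. □

Define the local errors and the residual gap by
$$z_i^x\equiv x_{i+1}-x_i-\gamma_ip_i,\qquad z_i^r\equiv r_{i+1}-r_i+\gamma_iAp_i,\qquad f_i\equiv b-Ax_i-r_i.$$
By (4.1),
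$$z_i^x=\Xi_1x_i+\Xi_2\gamma_ip_i,\qquad z_i^r=\Xi_3r_i+\Xi_4\gamma_iq_i-\gamma_i(q_i-Ap_i), \tag{4.8}$$
with diagonal matrices satisfying $\|\Xi_1\|,\|\Xi_3\|\le\varepsilon$ and $\|\Xi_2\|,\|\Xi_4\|\le\tau$. Since $f_{i+1}=f_i-Az_i^x-z_i^r$,
$$\|f_k\|_{A^{-1}}\le G_k\equiv\|f_0\|_{A^{-1}}+\sum_{i=0}^{k-1}\bigl(\|z_i^x\|_A+\|z_i^r\|_{A^{-1}}\bigr). \tag{4.9}$$
This is the accumulation of local errors used to estimate attainable accuracy in [4], measured in the $A^{-1}$-norm as in [3].

### 4.2 The perturbed identity

Suppose that, for some $\theta\le1/10$ and all $i<k$,
$$\rho_i>0,\qquad\gamma_i>0,\qquad |(r_i,p_i)-\rho_i|\le\theta\rho_i,\qquad |(r_{i+1},p_i)|\le\theta\rho_i. \tag{4.10}$$
The following proof uses a symmetric form of the one-step difference, as in [11, Theorem 1]. We apply it to the updated residuals and take square roots before summing. This avoids any assumption of monotonicity and any extra factor depending on $d$.

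**Lemma 4.3.** *Let (4.10) hold, and let $j+d=k$ with $j\ge0$, $d\ge1$. Then*
$$\|x-x_j\|_A=\bigl((1+E)\,\nu_{j,d}+\|x-x_{j+d}\|_A^2\bigr)^{1/2}+F \tag{4.11}$$
*with $|E|\le2\theta$ and $|F|\le2G_k$. Here $E$ is defined by*
$$(1+E)\,\nu_{j,d}=\sum_{i=j}^{k-1}\Delta_i,\qquad \Delta_i\equiv\gamma_i\,(p_i,r_i+r_{i+1}). \tag{4.12}$$

*Proof.* By (4.10), $|\Delta_i-\gamma_i\rho_i|\le2\theta\gamma_i\rho_i$. Thus $\Delta_i>0$ and $|E|\le2\theta$.

Put $\xi_i\equiv\|r_i\|_{A^{-1}}$. Since $r_i-r_{i+1}=\gamma_iAp_i-z_i^r$,
$$\xi_i^2-\xi_{i+1}^2=\Delta_i-\bigl(z_i^r,A^{-1}(r_i+r_{i+1})\bigr).$$
The last inner product has modulus at most $\|z_i^r\|_{A^{-1}}(\xi_i+\xi_{i+1})$. Divide by $\xi_i+(\Delta_i+\xi_{i+1}^2)^{1/2}$, which is at least $\xi_i+\xi_{i+1}$. We obtain
$$\bigl|\xi_i-(\Delta_i+\xi_{i+1}^2)^{1/2}\bigr|\le\|z_i^r\|_{A^{-1}}.$$
For $a\ge0$, the function $\xi\mapsto(a+\xi^2)^{1/2}$ has Lipschitz constant one. Induction therefore gives, for all $0\le j\le l\le k$,
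$$\Bigl|\xi_j-\Bigl(\sum_{i=j}^{l-1}\Delta_i+\xi_l^2\Bigr)^{1/2}\Bigr|\le\sum_{i=j}^{l-1}\|z_i^r\|_{A^{-1}}\le G_l-G_j. \tag{4.13}$$
Also $\bigl|\|x-x_i\|_A-\xi_i\bigr|\le\|f_i\|_{A^{-1}}\le G_i$. Taking $l=k$ and using the Lipschitz property once more, we find $|F|\le G_j+(G_k-G_j)+G_k=2G_k$. □

### 4.3 Local orthogonality

Divide the computed recurrence for $p_i$ by $\rho_i$. By (4.1), the passage from $(r,y)=(r_i,y_{i-1})$ to $(r_{i+1},y_i)$ is then exactly the composition of five substeps:

- (a) $y\leftarrow(I+\Xi_a)\,y$;
- (b) $y\leftarrow y+s_i/\rho_i$;
- (c) $y\leftarrow(I+\Xi_c)\,y$, which gives $y=y_i$;
- (d) $r\leftarrow r-(I+\Xi_d)\,\rho_iq_i/\pi_i$;
- (e) $r\leftarrow(I+\Xi_e)\,r$, which gives $r=r_{i+1}$.

The matrices are diagonal and depend on $i$. Each of $\Xi_a,\Xi_d$ accounts for one division and one multiplication, so its norm is at most $\tau$. Each of $\Xi_c,\Xi_e$ accounts for one addition, so its norm is at most $\varepsilon$. For $i=0$ we take $\Xi_a=\Xi_c=0$.

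We follow two numbers through the substeps. After (b) and after (c), let
$$\omega=(r,y)-1,\qquad\Phi=\Phi_-(r,y).$$
At the start and after (a), (d) and (e), let
$$\omega=(r,y),\qquad\Phi=\Phi_+(r,y).$$
Initially $\omega=0$ and $\Phi=1$. In exact arithmetic neither number would change.

**Theorem 4.4.** *Assume (4.1)–(4.4) and (4.6). Then Algorithm 1 does not break down before $x_k$ and $r_k$ are computed, and (4.10) holds with $\theta=\theta_k$. In particular, for $i<k$,*
$$|(r_{i+1},p_i)|\le\varepsilon\,\bigl(\kappa(A)^{1/2}+\kappa(M)^{1/2}\bigr)\,k\,(2m+7+13k\eta)\,\rho_i.$$

*Proof.* Since $r_i\ne0$, Lemma 4.2 gives $\rho_i>0$. Consider the substeps in order, stopping before (d) if $p_i=0$. We will see that this never happens. When $p_i\neq0$, Lemma 4.2 gives $\pi_i>0$, and hence $\gamma_i>0$.

*Substeps (a), (c), (e).* By (3.5), each multiplies $\Phi$ by at most $1+K\|\Xi\|$. By (3.3), each changes $\omega$ by at most $\frac12K\|\Xi\|\Phi$, where $\Phi$ is the value before the substep. The three norms $\|\Xi\|$ add up to at most $4.01\varepsilon$.

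*Substep (b).* The change in $\omega$ is $(r_i,s_i)/\rho_i-1$. By Lemma 4.2, its modulus is at most $2m\varepsilon\kappa(M)^{1/2}$. The substep is the first exact update of Lemma 3.1, followed by the addition of
$$g=\frac{s_i}{\rho_i}-\frac{M^{-1}r_i}{\|r_i\|_{M^{-1}}^2}$$
to $y$. By (3.4) and Lemma 4.2, $\Phi$ increases by at most $3\eta+4m\varepsilon\kappa(M)^{1/2}$.

*Substep (d).* Lemma 4.2 gives
$$\frac{\|p_i\|_A\|\Xi_dq_i\|_{A^{-1}}}{\pi_i}\le\tfrac{20}{11}\,\tau\,\kappa(A)^{1/2}\le4\varepsilon\kappa(A)^{1/2}. \tag{4.14}$$
The change in $\omega$ is
$$1-\frac{(p_i,q_i)}{\pi_i}-\frac{(p_i,\Xi_dq_i)}{\pi_i},$$
of modulus at most $(2m+4)\varepsilon\kappa(A)^{1/2}$. The error $q_i-Ap_i$ does not appear here, because the same $q_i$ is used in $\pi_i$ and in $r_{i+1}$.

The substep is the second exact update of Lemma 3.1, followed by the addition of
$$g=\rho_i\Bigl(\frac{Ap_i}{\|p_i\|_A^2}-\frac{(I+\Xi_d)q_i}{\pi_i}\Bigr)$$
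to $r$. We have $\|y_i\|_A=\|p_i\|_A/\rho_i$. By (3.4), Lemma 4.2 and (4.14), $\Phi$ increases by at most $3\eta+(4m+8)\varepsilon\kappa(A)^{1/2}$.

*Accumulation.* By these bounds and (4.7), throughout the first $k$ steps
$$\Phi\le e^{4.01k\varepsilon K}\bigl(1+6k\eta+4k(m+2)\varepsilon K\bigr)\le1.05\,(1.2+6k\eta).$$
The moduli of the changes in $\omega$ during one step therefore add up to at most
$$(2m+4)\varepsilon K+2.005\,\varepsilon K\,(1.26+6.3k\eta)\le\varepsilon K\,(2m+7+13k\eta).$$
Hence $|\omega|\le\theta_k$ after every substep considered. After (c), this gives $(r_i,y_i)\ge9/10$, so $p_i\ne0$. All $k$ steps are thus carried out, and the values of $\omega$ after (c) and (e) give (4.10). □

### 4.4 The main result

**Theorem 4.5.** *Let $j\ge0$, $d\ge1$ and $k=j+d$. Assume (4.1)–(4.4) and (4.6). Then the quantities computed by Algorithm 1 satisfy*
$$\|x-x_j\|_A=\bigl((1+E)\,\nu_{j,d}+\|x-x_{j+d}\|_A^2\bigr)^{1/2}+F,$$
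*where*
$$|E|\le2\varepsilon\,\bigl(\kappa(A)^{1/2}+\kappa(M)^{1/2}\bigr)\,k\,(2m+7+13k\eta),\qquad |F|\le2G_k. \tag{4.15}$$
*With $\chi\equiv\max(\|x\|,\|x_0\|,\dots,\|x_k\|)$,*
$$G_k\le\varepsilon\,(k+1)(3c+13)\,\|A\|^{1/2}\kappa(A)^{1/2}\chi. \tag{4.16}$$
*If in addition $x_0=0$, $r_0=b$ and $c\varepsilon\kappa(A)k^{1/2}\le1/4$, then*
$$G_k\le\varepsilon\,\bigl(3c\,k^{1/2}\kappa(A)+20\,k\,\kappa(A)^{1/2}\bigr)\|x\|_A. \tag{4.17}$$

*Proof.* The identity and (4.15) follow from Lemma 4.3 and Theorem 4.4.

The proof of (4.16) is the argument of [4] with explicit constants. By (4.8),
$$\|\gamma_ip_i\|\le(2+\varepsilon)\chi+\tau\|\gamma_ip_i\|.$$
Hence $\|\gamma_ip_i\|\le2.03\chi$ and $\|z_i^x\|\le5.1\varepsilon\chi$. Using $\|q_i\|\le\frac54\|A\|\|p_i\|$ and $\|r_i\|\le2\|A\|\chi+\|f_i\|$, we get
$$\|z_i^r\|\le(2.03c+7.2)\,\varepsilon\|A\|\chi+\varepsilon\|f_i\|.$$
Also $\|f_0\|\le(c+2.25)\varepsilon\|A\|\chi$. Let
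$$T_i\equiv\|f_0\|+\sum_{l<i}\bigl(\|A\|\|z_l^x\|+\|z_l^r\|\bigr).$$
Then $\|f_i\|\le T_i$ and $T_{i+1}\le(1+\varepsilon)T_i+(2.03c+12.3)\varepsilon\|A\|\chi$. Since $(1+\varepsilon)^k\le1.006$ and $G_k\le\|A^{-1}\|^{1/2}T_k$, this proves (4.16).

For (4.17), note that $f_0=0$ and $\xi_0=\|x\|_A$. Put $\Lambda\equiv\|x\|_A+G_k$. From (4.13) with $j=0$, for $i\le k$,
$$\|r_i\|_{A^{-1}}\le\Lambda,\qquad 0.8\,\nu_{0,k}\le\Lambda^2,\qquad \|x_i\|_A\le\|x\|_A+\|r_i\|_{A^{-1}}+G_k\le2\Lambda.$$
Lemma 4.2 gives $\|\gamma_ip_i\|_A^2\le\frac{16}{11}(1+\varepsilon)\gamma_i\rho_i$. By the Cauchy–Schwarz inequality,
$$\sum_{i<k}\|\gamma_ip_i\|_A\le1.4\,k^{1/2}\Lambda.$$
From (4.8) and $\|q_i\|_{A^{-1}}\le\frac54\|p_i\|_A$,
$$\|z_i^x\|_A+\|z_i^r\|_{A^{-1}}\le3\varepsilon\kappa(A)^{1/2}\Lambda+\bigl(c\varepsilon\kappa(A)+4.53\,\varepsilon\kappa(A)^{1/2}\bigr)\|\gamma_ip_i\|_A.$$
Summing over $i$ gives
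$$G_k\le\bigl(1.4\,c\varepsilon\kappa(A)k^{1/2}+10\,k\varepsilon\kappa(A)^{1/2}\bigr)\bigl(\|x\|_A+G_k\bigr).$$
The first factor is at most $0.35+1/9<1/2$, and (4.17) follows. □

To compare with (2.2), square the identity:
$$\|x-x_j\|_A^2-\|x-x_{j+d}\|_A^2=\nu_{j,d}(1+E)+2F\,\|x-x_j\|_A-F^2.$$
Thus $E$ takes the place of $E^{(1)}$, and $2F$ takes the place of $E^{(2)}$. With recursive summation and triangular solves, the first-order part of (4.15) is $(4n+14)k\varepsilon K$. It replaces the order $\varepsilon k(n+c+k)\kappa(A,M)$ in (2.3). By (4.16), the order of the absolute term has not increased.

The hypothesis on $M$ is also weaker, since $\kappa(M)$ enters (4.6) and Lemma 4.1 only through its square root. Inexact solves are admitted up to $\eta_M=1/4$, at the price of the term $13k\eta$.

Under the assumptions of the theorem we obtain, in particular,
$$\|x-x_j\|_A\ge\bigl((1-2\theta_k)\nu_{j,d}\bigr)^{1/2}-2G_k,\qquad \|x-x_k\|_A\le\|x-x_j\|_A+2G_k.$$
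The first inequality is a rigorous form of the error estimate. The second is the approximate monotonicity that serves as an input to the proof in [13].

*Remark.* In [13], $\nu_{j,d}$ is formed with the exact inner products $(r_i,s_i)$ instead of the stored values $\rho_i$. By Lemma 4.2, the two versions differ by a relative amount of at most $2m\varepsilon\kappa(M)^{1/2}\le\theta_k$.

### 4.5 A computable bound for arbitrary preconditioners

The same substeps give a bound that involves no condition numbers. It allows the preconditioner to be nonsymmetric, nonlinear or variable.

**Proposition 4.6.** *Assume (4.1), (4.2) and $k\varepsilon\le1/180$. Let $s_i$ and $q_i$ in Algorithm 1 be arbitrary vectors such that $\rho_i>0$ and $\pi_i>0$ for $i<k$. Put*
$$\phi_k\equiv\sum_{i=0}^{k-1}\Bigl(\frac{|r_i|^T|s_i|}{\rho_i}+\frac{|p_i|^T|q_i|}{\pi_i}\Bigr),\qquad \theta\equiv\varepsilon(m+7k)\phi_k.$$
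*If $\theta\le1/10$, then (4.10) and the conclusion of Lemma 4.3 hold with this $\theta$.*

*Proof.* The number $|r|^T|y|$ is initially zero. Substeps (a), (c) and (e) of one step multiply it by at most $(1+\varepsilon)^4$ in total. Substep (b) adds at most $|r_i|^T|s_i|/\rho_i$, and (d) adds at most $(1+\varepsilon)^2|p_i|^T|q_i|/\pi_i$. Hence $|r|^T|y|\le(1+\varepsilon)^{4k+2}\phi_k\le1.04\,\phi_k$ throughout.

Since the matrices $\Xi$ are diagonal, all substeps (a), (c) and (e) together change $\omega$ by at most $4.01k\varepsilon\cdot1.04\,\phi_k$. By (4.2), all substeps (b) and (d) together change it by at most $(m\varepsilon+\tau)\phi_k$. The sum is at most $\theta$. □

## 5 Worst-case examples

In all examples $x_0=0$, $r_0=b$, and inner products are summed recursively. The numbers $E$ and $F$ are defined by (4.12) and (4.11). In the first two examples $G_k=0$, so that
$$\|x-x_j\|_A^2-\|x-x_{j+d}\|_A^2=(1+E)\,\nu_{j,d}.$$
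There $E$ accounts for the whole defect in (2.1).

### 5.1 Both square roots occur with rounding to nearest

**Proposition 5.1.** *Consider binary arithmetic with rounding to nearest, unit roundoff $\varepsilon$, and no underflow or overflow. Let $n\ge3$, and let $a$ be a power of two with $2\le a\le\varepsilon^{-1/2}$. There is a representable symmetric positive definite matrix $W$ with $a^2\le\kappa(W)\le4a^2$ and the following property. For each of the choices $(A,M)=(W,I)$ and $(A,M)=(I,W)$, some representable $b$ gives $G_1=0$ and, for $j=0$, $d=1$,*
$$|E|\ge(n-2)\,\varepsilon K/40.$$

*Proof.* Let $\sigma$ be the power of two with $a\sigma^2\in\{\varepsilon/2,\varepsilon/4\}$. Let $L$ have diagonal $(a,\dots,a,1)$, the entry $1-a$ in position $(n,1)$, and zeros elsewhere. Put
$$W=LL^T,\qquad v=(1,\sigma,\dots,\sigma,1)^T,\qquad w=Wv=(a,a^2\sigma,\dots,a^2\sigma,2-a)^T.$$
Up to a permutation, $W$ is the direct sum of $a^2I$ and a block of order two. This block has determinant $a^2$, a diagonal entry $a^2$, and trace at most $2a^2$. Hence $a^2\le\kappa(W)\le4a^2$.

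The product $Wv$, the two substitutions that solve $Ws=w$, and the difference $v-w$ are computed exactly. Indeed, every intermediate result is a power of two times an integer of modulus at most $a^2$. In the sums for $(v,v)$ and $(v,w)$, each of the $n-2$ middle terms is lost in rounding. Both computed sums therefore equal $2$.

Take $b=v$ in the first case and $b=w$ in the second. In both cases $p_0=v$, $\rho_0=\pi_0=2$, $\gamma_0=1$, $x_1=v$, $G_1=0$ and $\nu_{0,1}=2$. The true decrease $2(b,v)-(v,Av)$ equals
$$2-(n-2)(a^2-2)\sigma^2\qquad\text{and}\qquad 2+(n-2)(2a^2-1)\sigma^2,$$
respectively. Thus $|E|\ge(n-2)a^2\sigma^2/4\ge(n-2)a\varepsilon/16$. Finally, $K\le1+2a\le5a/2$. □

### 5.2 Linear growth with the number of steps

In the remaining examples we choose the individual rounding errors freely within the model (4.1). The constants in the $O(\varepsilon^2)$ terms depend on the example.

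We use two families of problems whose exact iterates are explicit. Let $e_0,\dots,e_{\ell-1}$ be the coordinate vectors of $\mathbb R^\ell$, and put $e_\ell=0$. Define $Z$ by $Ze_i=e_i-\frac12e_{i+1}$. Its singular values lie in $[\frac12,\frac32]$. For $D=\mathrm{diag}(a_0,\dots,a_{\ell-1})$ with positive entries, consider
$$\text{(I)}\quad A=DZZ^TD,\quad M=I,\qquad r_i=2^{-i}a_ie_i,\quad y_i=\sum_{l\le i}2^la_l^{-1}e_l;$$
$$\text{(II)}\quad A=I,\quad M^{-1}=D^{-1}Z^TZD^{-1},\qquad r_i=\sum_{l\ge i}2^{-l}a_le_l,\quad y_i=2^ia_i^{-1}e_i.$$
These vectors satisfy (2.4) for $i<\ell$, with $r_\ell=0$. This follows from $Z^TDy_i=2^ie_i$ in (I), and from $ZD^{-1}r_i=2^{-i}e_i$ in (II). They are thus the exact PCG vectors for $b=r_0$.

**Proposition 5.2.** *Let $n\ge2$ and $a\ge2$. There are two problems of order $n$, one with $M=I$ and $a^2\le\kappa(A)\le9a^2$, the other with $A=I$ and $a^2\le\kappa(M)\le9a^2$, with the following property. For suitable errors obeying (4.1), and all $j\ge0$, $d\ge1$ with $j+d\le2\lfloor n/2\rfloor$,*
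$$G_{j+d}=0,\qquad |E|\ge\frac{(j+1)\,n\,\varepsilon K}{72}+O(\varepsilon^2).$$

*Proof.* Put $h=\lfloor n/2\rfloor$ and $\ell=2h$. In (I) and (II), take $a_i=1$ for even $i$ and $a_i=a$ for odd $i$. If $n$ is odd, append a diagonal entry $1$ to the matrices and a zero to $b$. The singular values of $Z$ give the upper bounds for the condition numbers. The first two diagonal entries of $A$, respectively $M^{-1}$, give the lower bounds.

Let $u_1,\dots,u_n$ be the coordinate vectors of $\mathbb R^n$. Apply the orthogonal change of variables that, for even $i$ and $l=i/2+1$, maps
$$e_i\mapsto\frac{u_l+u_{l+h}}{\sqrt2},\qquad e_{i+1}\mapsto\mp\frac{u_l-u_{l+h}}{\sqrt2}.$$
The upper sign is for (I) and the lower sign is for (II).

For even $i$, consider the inner product $(p_i,q_i)=\pi_i\,(y_i,r_i-r_{i+1})$ in (I), and $(r_i,s_i)=\rho_i\,(r_i,y_i-y_{i-1})$ in (II). In exact arithmetic only its terms in positions $l$ and $l+h$ can be nonzero. They equal $(2+a)/4$ and $(2-a)/4$ times the value of the inner product. So $h$ operations return $(2+a)/4$ times this value: the $l$th multiplication, and the additions of the terms $l+1,\dots,l+h-1$.

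Commit the relative error $\varepsilon$ in these operations, and perform all other operations exactly. Then $G_{j+d}=0$. All computed quantities are rational functions of $\varepsilon$ that are regular at zero. Each selected inner product therefore has relative error $\zeta+O(\varepsilon^2)$, where
$$\zeta=h(2+a)\varepsilon/4.$$

To first order, $\omega$ changes by $\zeta$ in each even step of (I), and by $-\zeta$ in each even step of (II). It does not change otherwise. After step $i$ we thus have $|\omega|\ge(i+1)\zeta/2+O(\varepsilon^2)$.

The number $\Delta_i/(\gamma_i\rho_i)-1$ is the sum of the values of $\omega$ after (c) and (e) in step $i$. To first order, all nonzero values of $\omega$ have the same sign. By (4.12), $E$ is a mean of these sums over $i\ge j$ with positive weights. Hence $|E|\ge(j+1)\zeta/2+O(\varepsilon^2)$. It remains to use $h\ge n/3$ and $K\le1+3a\le3(2+a)$. □

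For $d=1$ and $k=j+1<n$, the lower bound $nk\varepsilon K/72$ matches the first-order upper bound $(4n+14)k\varepsilon K$ up to an absolute constant.

### 5.3 The absolute term

The first power of $\kappa(A)$ has disappeared from $E$, but it cannot be removed from $F$.

**Proposition 5.3.** *Let $k$ be a power of two and let $\kappa\ge1$. There is a problem of order $2k$ with $\kappa(A)=\kappa$, at most two nonzeros in each row of $A$, and $M$ independent of $\kappa$, with the following property. For suitable errors obeying (4.1), and $j=0$, $d=k$,*
$$E=0,\qquad F=\tfrac12\,\varepsilon\,k^{1/2}\kappa\,\|x\|_A+O(\varepsilon^2).$$

*Proof.* Take (II) with $\ell=k$, $a_i=2^i$ for $i<k-1$, and $a_{k-1}=2^{k-1}k^{1/2}$. Transform it by a normalized Hadamard matrix, whose orthonormal columns $v_0,\dots,v_{k-1}$ have entries $\pm k^{-1/2}$. Call the resulting preconditioner $M_0$ and the right-hand side $b_0$. The exact corrections $\gamma_ip_i$ are $v_0,\dots,v_{k-2},k^{1/2}v_{k-1}$. Now put
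$$A=\frac12\begin{pmatrix}(1+\kappa)I&(1-\kappa)I\\(1-\kappa)I&(1+\kappa)I\end{pmatrix},\quad M=\begin{pmatrix}M_0&0\\0&M_0\end{pmatrix},\quad b=\begin{pmatrix}b_0\\b_0\end{pmatrix},\quad g=\begin{pmatrix}v_{k-1}\\v_{k-1}\end{pmatrix}.$$
The matrix $A$ acts as the identity on vectors with two equal halves. The exact iteration therefore consists of two copies of the previous one, and $\|x\|_A^2=2(2k-1)$.

Let $|\sigma|\le1$. Relative errors $\sigma\varepsilon$ and $-\sigma\varepsilon$ in the two products of a row multiply the corresponding entry of $Ap_i$ by $1+\sigma\varepsilon\kappa$. Every entry of the exact vector $\gamma_ip_i$ has modulus at least $k^{-1/2}$. We can thus choose the numbers $\sigma$, independently of $\varepsilon$ and equally in both halves, so that
$$\gamma_i(q_i-Ap_i)=\varepsilon\kappa g+O(\varepsilon^2).$$
Perform all other operations exactly. Then $\omega$ stays zero, so $E=0$. Moreover $f_i=i\varepsilon\kappa g+O(\varepsilon^2)$. Since $z_i^x=0$,
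$$\|x-x_i\|_A^2-\|x-x_{i+1}\|_A^2=\gamma_i\rho_i+\gamma_i(p_i,f_i+f_{i+1}).$$
To first order, the last term vanishes for $i<k-1$. For $i=k-1$ it equals $2(2k-1)k^{1/2}\varepsilon\kappa$. Summing gives
$$\|x\|_A^2-\nu_{0,k}-\|x-x_k\|_A^2=\varepsilon k^{1/2}\kappa\|x\|_A^2+O(\varepsilon^2),$$
and the formula for $F$ follows. □

For $\kappa\ge k$, this example attains the order of (4.17). When $\varepsilon\kappa\ge1$, the same model permits $q_0=0$ and hence a breakdown. Some restriction on $\varepsilon\kappa(A)$, as in (4.6), is therefore necessary for an a priori result in this model.

## 6 Conclusions

Under (4.6), rounding errors perturb the Hestenes–Stiefel identity in standard PCG in two ways. The loss of local orthogonality causes a relative perturbation governed by $\varepsilon(\kappa(A)^{1/2}+\kappa(M)^{1/2})$. The remaining, absolute perturbation is at most twice the usual bound for the residual gap, whatever the delay. In the standard model with recursive summation, the first-order relative bound cannot be improved by more than a constant factor for fewer than $n$ steps.

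The joint dependence on $n$, $k$ and $K$ was shown to be attained only within that model. For actual rounding to nearest we established it for one step. We have not determined whether the higher-order term containing $k^2\eta$ in (4.15) is necessary. As in exact arithmetic, $\nu_{j,d}^{1/2}$ is close to the error only if the error decreases sufficiently during the $d$ additional steps; the choice of $d$ is treated in [7].

## References

1. T. Bake, E. Carson, and Y. Ma, *Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm*, arXiv:2510.11379.
2. G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.
3. S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint, *Minimizing convex quadratic with variable precision conjugate gradients*, arXiv:1807.07476.
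4. A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.
5. M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.
6. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second ed., SIAM, Philadelphia, 2002.
7. G. Meurant, J. Papež, and P. Tichý, *Accurate error estimation in CG*, Numer. Algorithms, 88 (2021); arXiv:2101.03931.
8. G. Meurant and P. Tichý, *Error Norm Estimation in the Conjugate Gradient Algorithm*, SIAM, Philadelphia, 2024.
9. J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.
10. C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.
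11. J. Papež and P. Tichý, *Estimating the error in CG-like algorithms for least-squares and least-norm problems*, arXiv:2305.02044.
12. Z. Strakoš and P. Tichý, *On error estimation in the conjugate gradient method and why it works in finite precision computations*, Electron. Trans. Numer. Anal., 13 (2002), pp. 56–80.
13. Z. Strakoš and P. Tichý, *Error estimation in preconditioned conjugate gradients*, BIT, 45 (2005), pp. 789–817.
14. G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, Amer. Math. Soc., Providence, 2000.
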